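# Optimal Regret Exponents for Top $K$ Ranking with Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit problem of Garcelon, Avadhanula, Lazaric and Pirotta, in which a learner sees noisy generalized linear evaluations of at most $K_{\max}$ arms and pulls $K$ of them. They proved a regret bound of $\widetilde O(T^{2/3})$ over $T$ rounds. We give one algorithm with two stronger guarantees in the same model. On every fixed instance with non-degenerate noise, its regret is $\widetilde O(\sqrt T)$. Uniformly over reward and noise distributions, its regret is $\widetilde O(T^{2m/(3m+1)})$, where $m=K_{\max}-K$. This exponent is below $2/3$ for every $m$. Neither result needs Gaussian noise, a density or a margin condition. We also prove that both exponents are optimal.

## 1 INTRODUCTION

Picture a moderation queue in which several classifiers score every reported post, and human reviewers have time for only $K$ posts from each batch. The classifiers use different scales and make different errors, so their scores must be calibrated before they are combined. The reviewers' verdicts are the natural data for this purpose. However, a post is reviewed because its scores were high, and scores are often high because of noise. The reviewed posts are therefore a biased sample. Reviewing posts at random removes the bias but wastes the reviewers' time.

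Garcelon et al. (2021) formalized this situation as a multi-armed bandit (MAB) problem with noisy evaluations. For evaluations that are generalized linear functions of the reward, they obtained regret $\widetilde O(T^{2/3})$ with an $\varepsilon$-greedy algorithm that learns only from its random pulls. They reached $\widetilde O(\sqrt T)$ only for linear evaluations.

In this paper we determine the optimal exponent of $T$ in the generalized linear case. Let $m=K_{\max}-K$ be the largest number of arms left unpulled in a round. There are two answers: **1)** for a fixed instance, the exponent is $1/2$ (Thms. 2 and 3); **2)** in the worst case over instances, it is $2m/(3m+1)$ (Thms. 1 and 4). The second exponent takes the values $1/2,\ 4/7,\ 3/5,\dots$ and tends to $2/3$. A single algorithm attains both.

## 2 PRELIMINARIES

Round $t$ offers $K_t$ new arms. The sequence $(K_t)$ is fixed in advance and satisfies $1\le K<K_t\le K_{\max}$. Arm $i$ has a hidden reward $r_{i,t}$ and a visible vector of evaluations $\phi_{i,t}\in\mathbb R^J$, given by
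$$\phi_{i,t,j}=g(\alpha_j r_{i,t})+\epsilon_{i,t,j},\qquad j=1,\dots,J .$$
The learner looks at all the evaluations, pulls a set $\mathcal A_t$ of $K$ arms, and sees the rewards of those arms. We work under the assumptions of Garcelon et al. (2021).

**Assumption 1.** The rewards are i.i.d. with law $\nu$ on $[0,C]$ and mean $\bar r>0$.

**Assumption 2.** The errors are independent of one another and of the rewards. The law of $\epsilon_{i,t,j}$ depends only on $j$, has mean zero, and is sub-Gaussian with parameter $\sigma_j>0$.

**Assumption 3.** The link $g:\mathbb R\to\mathbb R$ is twice differentiable, with $0<c_g\le g'\le L_g$ and $|g''|\le M_g$. The vector $\alpha\in\mathbb R^J$ is nonzero.

The conditions $\bar r>0$ and $\alpha\ne0$ are implicit in their analysis. The learner knows $g$, $\sigma$, $C$, $K_{\max}$ and $T$. It does not know $\alpha$, $\nu$ or the laws of the errors. Garcelon et al. sometimes describe the noise distribution as known, but their algorithm and proof use it only through $\sigma$. Our upper bounds hold under either reading. Our lower bounds are for learners whose knowledge of the noise is limited to $\sigma$.

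Functions act on vectors componentwise, $x\cdot y$ is the componentwise product, and $\|x\|_\sigma=\|x\cdot\sigma^{-1}\|_2$.

## 3 RELATED WORK

The closest result is Thm. 1 of Garcelon et al. (2021). We know of no later improvement of it, and of no regret lower bound in this model. Their algorithm for the linear case, ESAG, estimates the direction of $\alpha$ from the average evaluation. We borrow this idea. With a nonlinear link it requires an estimate of $\nu$, and producing that estimate is the main difficulty.

Contextual bandits with noisy features are a neighboring model. For Gaussian features and noise, Yun et al. (2017) proved a $\widetilde O(T^{2/3})$ bound, and Kim et al. (2023) obtained $\widetilde O(\sqrt T)$ when there are many arms. Guo et al. (2024) allow general errors of known covariance and use importance weights. They obtain $\widetilde O(T^{2/3})$ against the standard benchmark, and $\widetilde O(\sqrt T)$ against a benchmark that must itself explore. These works assume linear rewards and do not cover our setting. The idea of exploring only when the data show that greedy play is insufficient appears in Bastani et al. (2021).

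Statistically, our problem is one of random truncation (Woodroofe, 1985). Our basic estimator is the balance heuristic of Veach and Guibas (1995). Our refined estimator exploits the independence of errors and regressors, as Honoré and Powell (1994) do in truncated regression, and it is designed to be orthogonal in Neyman's sense (Chernozhukov et al., 2018). Slow rates caused by large inverse weights, including rates for intercepts under sample selection, are well known (Andrews and Schafgans, 1998; Khan and Tamer, 2010). Our worst-case instances turn one parameter into such an intercept. Their analysis combines Le Cam's two-point method with moment matching, in the spirit of Lepski et al. (1999).

## 4 GENERALIZED LINEAR CASE

### 4.1 The Oracle Strategy

We keep the benchmark of Garcelon et al. (2021). Their oracle knows $\alpha$ and scores each arm by
$$\hat r^+_{i,t}=\langle w^+,g^{-1}(\phi_{i,t})\rangle,\qquad w^+=\frac{\alpha\cdot\sigma^{-2}}{\|\alpha\|_\sigma^2},$$
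where the normalization comes from their constraint $\langle w^+,\alpha\rangle=1$. It pulls the set $\mathcal A_t^+$ of the $K$ best-scoring arms. The relative regret is
$$R_T=\sum_{t=1}^T\Big(\sum_{i\in\mathcal A_t^+}\hat r^+_{i,t}-\sum_{i\in\mathcal A_t}\hat r^+_{i,t}\Big).$$

### 4.2 The Distribution-Matching Greedy Algorithm

Since $\mathbb E\phi_j=\int g(\alpha_jr)\,\nu(dr)$ and all evaluations are visible, it is enough to estimate the function $S(x)=\nu([x,C])$. The algorithm runs in epochs indexed by $n=2,4,8,\dots$. Epoch $n$ has $n$ greedy rounds followed by $n_0\le n$ probing rounds. The estimate $\hat\alpha$ is frozen during an epoch.

**Collecting data.** Give each arm the *key*
$$z=\big(\langle\hat\alpha\cdot\sigma^{-2},g^{-1}(\phi)\rangle,\ \xi\big),$$
where $\xi$ is an independent uniform variable. Keys are ordered lexicographically, and playing greedily means pulling the $K$ largest keys. Only arm 1 of each round is used for estimation. We write $(r_t,\phi_t,z_t)$ for its data.

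In a greedy round, let $\tau_t$ be the $K$-th largest key among the other arms. Arm 1 is pulled when its key lies in the *window* $O_t=\{z>\tau_t\}$, which is independent of arm 1. Let $\tau$ be the $n_0$-th smallest of the $n$ values $\tau_t$.

In a probing round the window is $O_t=\{z\le\tau\}$. If $z_t\in O_t$, we make a *forced pull* of arm 1, together with the $K-1$ best other arms. Otherwise we play greedily.

Every key lies in $N(z)=\sum_t\mathbf 1\{z\in O_t\}\ge n_0$ windows of the epoch. For a function $\psi$ of an arm's data we can therefore compute
$$\widehat{\mathbb E}[\psi]=\sum_t\frac{\mathbf 1\{z_t\in O_t\}}{N(z_t)}\,\psi(r_t,\phi_t,z_t).$$

**Two estimates of $S$.** Let $e=\phi-g(\hat\alpha r)$ be the residual, and let $\chi(x)=(1-x^2)_+^3$. Fix an enumeration of the functions
$$b(y)=\frac{\lambda^2}{6}\prod_{j=1}^J\chi\Big(\frac{y_j-c_j}{\lambda}\Big),\qquad \lambda\in\mathbb Q\cap(0,1],\quad c\in\mathbb Q^J,$$
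and let $\mathcal B_n$ consist of the first $n$. Each $b$ and its first and second partial derivatives are bounded by 1. For $b\in\mathcal B_n$, and for the constant function $b=\mathbf 1$, set
$$\hat v_b=\widehat{\mathbb E}\Big[\frac{\mathbf 1\{e\in\operatorname{supp}b\}}{N(z)}\Big],\qquad \beta_b=2\sqrt{\hat v_b\ell}+\frac{6\ell}{n_0},\qquad \ell=\ln\frac{50JK_{\max}T^2}{\delta}.$$

The *basic estimate* is $\hat S_0(x)=\widehat{\mathbb E}[\mathbf 1\{r\ge x\}]$, with radius $B_0=\beta_{\mathbf 1}$. Most of its variance comes from low keys, which lie in few windows.

The *refined estimate* can avoid low keys. If $\hat\alpha=\alpha$, the residual is independent of $r$, so reweighting by a function $h(e)$ does not change the law of $r$. If $\mathbb E\nabla h(e)=0$, this stays true to first order in $\hat\alpha-\alpha$. Let $D$ be the current bound on $\|e-\epsilon\|_1$, and write $h_\theta=\sum_{b\in\mathcal B_n}\theta_bb$. We solve the linear program
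$$B_1=\min_\theta\Big\{2\sum_{b\in\mathcal B_n}|\theta_b|(\beta_b+D^2)+D\big\|\widehat{\mathbb E}[\nabla h_\theta(e)]\big\|_\infty\ :\ \widehat{\mathbb E}[h_\theta(e)]=1\Big\}.\tag{1}$$
For a minimizer $\theta$, we set $\hat S_1(x)=\widehat{\mathbb E}[h_\theta(e)\mathbf 1\{r\ge x\}]$, with radius $B_1$.

> **Algorithm 1: Distribution-Matching Greedy (DMG).**
> Start with any law $\hat\nu$ on $[0,C]$, and with $\rho=1$, $\hat\alpha=0$, $D=\infty$. Let $\gamma_n=n^{-(m+1)/(3m+1)}$. For $n=2,4,8,\dots$:
>
> 1. If $\rho>\gamma_n$, set $n_0=\lceil n^{(2m+1)/(3m+1)}\rceil$ (a *long* epoch). Otherwise set $n_0=\lceil\sqrt n\rceil$ (a *short* epoch).
> 2. Play $n$ greedy rounds, then $n_0$ probing rounds. Let $\bar\phi$ be the average of $\phi_t$ over the $n$ greedy rounds.
> 3. Compute $(\hat S_0,B_0)$. If $D\le1$ and (1) is feasible, also compute $(\hat S_1,B_1)$. Let $(\hat S,B)$ be the pair with the smaller radius.
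> 4. If $2B+1/n<\rho$, replace $\hat\nu$ by any law on $[0,C]$ with $|\hat\nu([x,C])-\hat S(x)|\le B$ on the grid $x\in\{C/n,2C/n,\dots,C\}$, and set $\rho=2B+1/n$. If there is no such law, change nothing.
> 5. Let $\hat\mu$ be the mean of $\hat\nu$. For each $j$, solve $\int g(\hat\alpha_jr)\,\hat\nu(dr)=\bar\phi_j$, taking $\hat\alpha=0$ if $\hat\mu=0$. With $\bar\rho=\rho+\sqrt{2\ell/n}$, set
> $$D=\frac{L_gC\,(\|\sigma\|_1+L_gC\|\hat\alpha\|_1)\,\bar\rho}{c_g\hat\mu-L_gC\bar\rho},$$
> or $D=\infty$ if the denominator is not positive.

Each update needs only linear programming and one-dimensional monotone root finding. Our first guarantee depends on the unknown distributions only through $\bar r$ and $\sigma$.

**Theorem 1.** *Under Asms. 1–3, for any $\delta\in(0,1)$, with probability at least $1-\delta$ the regret of DMG satisfies*
$$R_T\le c\,\frac{K\Phi^2}{\bar r}\,\ell^2\,T^{\frac{2m}{3m+1}},\qquad\text{where }\ \Phi=\frac1{c_g}\Big(L_gC+\frac{\sqrt J}{\|\alpha\|_\sigma}\Big)$$
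*and $c$ is a universal constant.*

The exponent has a simple explanation. An arm whose key is at quantile $q$ beats $m$ other arms with probability $q^m$, so greedy play already samples it at least at that rate. Probing brings the lowest fraction $u$ of keys up to the sampling rate $u^m$. This costs about $Tu^{m+1}$ forced pulls and leaves an estimation error of about $\sqrt{u^{1-m}/T}$. The two contributions to the regret balance at $u=T^{-1/(3m+1)}$.

When all evaluators have the same parameters $(\alpha_0,\sigma_0)$, we get $\Phi=(L_gC+\sigma_0/|\alpha_0|)/c_g$. The number of evaluators then enters only through $\ell$.

On a fixed instance, the refined estimate eventually makes long epochs unnecessary.

**Theorem 2.** *Under Asms. 1–3, suppose that some evaluator with $\alpha_j\ne0$ has an error that is not almost surely zero. There is a finite $\kappa$, depending on the instance, $K$ and $K_{\max}$ but not on $T$ or $\delta$, such that with probability at least $1-\delta$ the regret of DMG satisfies*
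$$R_T\le\kappa\big(\ell^2\sqrt T+\ell^{15}\big).$$

The square-root rate previously known for linear evaluations thus holds for every admissible link. The constant in our proof can be exponential in $m$. For $m\ge2$, Thm. 4 shows that its dependence on the unknown distributions cannot be removed.

## 5 LOWER BOUNDS

In this section $K_t=K+m$ in every round, $J=2$ and $\sigma=(1,1)$. We bound the expected regret. Taking $\delta=T^{-2}$ and applying Cauchy–Schwarz on the failure event turns Thms. 1 and 2 into bounds in expectation of the same order.

### 5.1 A Fixed Instance

**Theorem 3.** *Fix $K,m\ge1$, a learner for each horizon, and a positive function $f(T)=o(\sqrt T)$. There is a single instance, with $g(x)=x$ and satisfying the hypotheses of Thm. 2, on which $\limsup_{T\to\infty}\mathbb E R_T/f(T)=\infty$.*

Thus Thm. 2 is tight up to logarithmic factors, as is the bound of Garcelon et al. for the linear case.

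### 5.2 The Worst Case

**Theorem 4.** *Fix $K,m\ge1$ and $\eta>0$. There is a link $g$ with $1/12\le g'\le2$ and $|g''|\le2$ such that the following holds for all large $T$. For every learner there is an instance with this link, satisfying Asms. 1–3 with $C=9$, $\bar r\ge2$, $\alpha_1\in[1/2,1]$ and $\alpha_2\in[T^{-\eta},1]$, on which*
$$\mathbb E R_T\ge T^{\frac{2m}{3m+1}-\eta}.$$

On these instances $\Phi^2/\bar r$ is bounded by a universal constant, so the exponent in Thm. 1 is optimal. It remains optimal among bounds that may depend polynomially on $1/\min_j|\alpha_j|$.

In the construction, a low first evaluation has two possible causes: a low reward or a rare negative error. Exchanging the probabilities of these causes changes $\alpha_1$ but leaves the joint law of the evaluations almost unchanged. To detect the exchange, the learner must pull arms that look bad.

## 6 DISCUSSION

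We showed that the optimal regret exponent with generalized linear evaluations is $1/2$ for fixed instances and $2m/(3m+1)$ in the worst case. The exponent $2/3$ is only the limit of the worst case as the number of unpulled arms grows.

**Extensions.**

- *Heteroscedastic noise.* Suppose the refined estimate is switched off. The proof of Thm. 1 then uses only that the pairs $(r,\epsilon)$ are i.i.d. across arms and rounds, and that each $\epsilon_j$ is centered and $\sigma_j$-sub-Gaussian. The theorem therefore covers correlated evaluators and reward-dependent noise, the latter being a direction raised by Garcelon et al.
- *Particular links.* The link in Thm. 4 is specially constructed. Other links, such as the identity, can have a smaller worst-case exponent. We do not classify them.
- *Lower-order factors.* We have not closed the subpolynomial gap between Thms. 1 and 4, optimized the dependence on $K$, or tested DMG empirically.

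# Appendix

## A ESTIMATION FROM SELECTED ARMS

For the analysis, let the last epoch run to completion. All epochs have $n\le2T$. Within an epoch, $\mathbb E[\psi]$ denotes the expectation over a fresh arm, with $\hat\alpha$ and $N$ held fixed. Let $Q(z)$ be the probability that a fresh key is at most $z$. Because of the tie-breaking variable, $Q$ of a fresh key is uniform on $[0,1]$.

We use the following standard forms of the Bernstein and Chernoff inequalities (Boucheron et al., 2013), for a sum $Y=\sum_tY_t$ of independent variables.

- If $|Y_t|\le a$ and $\sum_t\mathbb EY_t^2\le v$, then $|Y-\mathbb EY|\le\sqrt{2v\ell}+4a\ell/3$ with probability at least $1-2e^{-\ell}$.
- If $Y_t\in[0,a]$, then $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/(8a)}$. Moreover, each of $\mathbb EY\le2Y+8a\ell$ and $Y\le2\mathbb EY+2a\ell$ holds with probability at least $1-e^{-\ell}$.

For $b\in\mathcal B_n$, the *test functions* of $b$ are $b(e)$, the derivatives $\partial_jb(e)$, and the functions $b(e)(\mathbf 1\{r\ge x\}-S(x))$ for $x$ in the grid. The test functions of $b=\mathbf 1$ are $\mathbf 1\{r\ge x\}$ for $x$ in the grid. Let $v_b=\mathbb E[\mathbf 1\{e\in\operatorname{supp}b\}/N(z)]$.

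**Lemma 1.** *With probability at least $1-\delta$, we have $|\epsilon_{i,t,j}|\le\sigma_j\sqrt{2\ell}$ for all $i,j$ and $t\le T$, and the following hold in every epoch.*

*(a) For each $j$, $|\bar\phi_j-\mathbb E\phi_j|\le(\sigma_j+L_gC|\alpha_j|)\sqrt{2\ell/n}$.*

*(b) For every key, $N(z)\ge\max\{n_0,\ nQ(z)^m/(16\ell)\}$.*

*(c) The number of forced pulls is at most $2n_0(8n_0\ell/n)^{1/m}+2\ell$.*

*(d) For every $b\in\mathcal B_n\cup\{\mathbf 1\}$ and each of its test functions $\psi$,*
$$|\widehat{\mathbb E}[\psi]-\mathbb E[\psi]|\le\beta_b\le3\sqrt{v_b\ell}+9\ell/n_0 .$$

*Proof.* The bound on the errors is a sub-Gaussian tail bound. For the rest, condition on the history before the epoch. Part (a) holds because $\phi_j-\mathbb E\phi_j$ is sub-Gaussian with parameter $\sigma_j+L_gC|\alpha_j|$.

The threshold $\tau_t$ is the $(K_t-K)$-th smallest key among the arms other than arm 1. Since $K_t-K\le m$, we have $\mathbb P(Q(\tau_t)\le q)\ge q^m$ for $q\in[0,1]$. For $1\le k\le n$, put $q_k=(8k\ell/n)^{1/m}$. By Chernoff's inequality, with probability at least $1-e^{-\ell}$, at least $k$ thresholds satisfy $Q(\tau_t)\le q_k$. This is trivial if $q_k\ge1$.

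On these $n$ events, $N(z)\ge k$ whenever $k<nQ(z)^m/(8\ell)$. Hence $2N(z)\ge N(z)+1\ge nQ(z)^m/(8\ell)$, which gives (b). We also get $Q(\tau)\le q_{n_0}$.

Now condition also on all arms other than arm 1 throughout the epoch. The windows are then fixed, while the first arms remain i.i.d. The number of forced pulls is binomial with parameters $n_0$ and $Q(\tau)$, which gives (c).

Because $\sum_t\mathbf 1\{z\in O_t\}=N(z)$, the sum $\widehat{\mathbb E}[\psi]$ has mean $\mathbb E[\psi]$. Its terms are independent and bounded by $1/n_0$, and their second moments add up to $\mathbb E[\psi^2/N(z)]\le v_b$. Likewise, $\hat v_b$ has mean $v_b$ and independent terms in $[0,n_0^{-2}]$. The inequalities above give
$$|\widehat{\mathbb E}[\psi]-\mathbb E[\psi]|\le\sqrt{2v_b\ell}+\frac{4\ell}{3n_0},\qquad v_b\le2\hat v_b+\frac{8\ell}{n_0^2},\qquad \hat v_b\le2v_b+\frac{2\ell}{n_0^2}.$$
Together these imply (d).

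The failure probability in one epoch is at most
$$\big[2J+n+1+(n+1)(2n+2J+4)\big]e^{-\ell}\le9Jn^2e^{-\ell}.$$
Summing over epochs, and adding $2JK_{\max}Te^{-\ell}$ for the errors, gives at most $\delta$. ∎

We work on this event for the rest of Apps. A and B. Let $W_1(\hat\nu,\nu)=\int_0^C|\hat\nu([x,C])-S(x)|\,dx$. It bounds the difference between the integrals of any 1-Lipschitz function under the two laws.

**Lemma 2.** *In every epoch, $|\hat S-S|\le B$ on the grid, so the law required in Step 4 exists. At the end of the epoch, $W_1(\hat\nu,\nu)\le C\rho$ and*
$$c_g\hat\mu\,|\hat\alpha_j-\alpha_j|\le(\sigma_j+L_gC|\alpha_j|)\,\bar\rho\quad\text{for all }j,\tag{2}$$
$$\|g(\alpha r)-g(\hat\alpha r)\|_1\le D\quad\text{for all }r\in[0,C].\tag{3}$$

*Proof.* We argue by induction. The bound on $W_1$ and (3) hold for the initial values. In any epoch, $|\hat S_0-S|\le B_0$ on the grid by Lemma 1(d).

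Consider the refined estimate, so that $D\le1$. Write $e=\epsilon+\Delta(r)$, where $\|\Delta(r)\|_1\le D$ by (3). Let $H(y)=\mathbb Eh_\theta(\epsilon+y)$ and $\beta_\theta=\sum_b|\theta_b|\beta_b$. The bounds of Lemma 1(d) extend by linearity to all $\theta$ at once.

The second partial derivatives of $H$ are bounded by $\|\theta\|_1$. By independence of $r$ and $\epsilon$, we have $\mathbb E\nabla h_\theta(e)=\mathbb E\nabla H(\Delta(r))$. Hence
$$\sup_{\|y\|_1\le D}\|\nabla H(y)\|_\infty\le\|\widehat{\mathbb E}[\nabla h_\theta(e)]\|_\infty+\beta_\theta+2D\|\theta\|_1 .$$
Let $\psi_x(r)=\mathbf 1\{r\ge x\}-S(x)$, which has mean zero and is bounded by 1. The constraint in (1) gives $\hat S_1(x)-S(x)=\widehat{\mathbb E}[h_\theta(e)\psi_x(r)]$. Therefore
$$|\hat S_1(x)-S(x)|\le\beta_\theta+\big|\mathbb E[(H(\Delta(r))-H(0))\psi_x(r)]\big|\le\beta_\theta+D\sup_{\|y\|_1\le D}\|\nabla H(y)\|_\infty\le B_1 .$$

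Suppose Step 4 replaces $\hat\nu$. Then $|\hat\nu([x,C])-S(x)|\le2B$ at all points $x_i=iC/n$, including $x_0=0$. By monotonicity, the difference is at most $2B+S(x_{i-1})-S(x_i)$ on $[x_{i-1},x_i]$. Integrating gives $W_1(\hat\nu,\nu)\le C(2B+1/n)$.

The map $a\mapsto\int g(ar)\hat\nu(dr)$ has slope at least $c_g\hat\mu$. At $a=\alpha_j$ it differs from $\mathbb E\phi_j$ by at most $L_g|\alpha_j|C\rho$. Together with Lemma 1(a), this gives (2). Finally, insert $|\alpha_j|\le|\hat\alpha_j|+|\hat\alpha_j-\alpha_j|$ in (2), rearrange and sum over $j$. This gives $L_gC\|\hat\alpha-\alpha\|_1\le D$, and hence (3). ∎

## B REGRET ANALYSIS

**Lemma 3.** *Every round has regret at most $2K\Phi\sqrt{2\ell}$. After the first epoch, a round without a forced pull has regret at most $4K\Phi^2\sqrt{2\ell}\,\bar\rho/\bar r$, where $\bar\rho$ is the value from the previous epoch.*

*Proof.* We have $|g^{-1}(\phi_{i,t,j})|\le C|\alpha_j|+\sigma_j\sqrt{2\ell}/c_g$. Thus $\|g^{-1}(\phi_{i,t})\|_\sigma\le\|\alpha\|_\sigma\Phi\sqrt{2\ell}$, and the first claim follows by Cauchy–Schwarz.

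A greedy choice is optimal for the weights $w=\hat\alpha\cdot\sigma^{-2}/\|\alpha\|_\sigma^2$. Its regret is therefore at most
$$2K\max_i|\langle w^+-w,g^{-1}(\phi_{i,t})\rangle|\le2K\Phi\sqrt{2\ell}\;\frac{\|\hat\alpha-\alpha\|_\sigma}{\|\alpha\|_\sigma}.$$
If $C\bar\rho\le\bar r/2$, then $\hat\mu\ge\bar r/2$, and (2) bounds the last ratio by $2\Phi\bar\rho/\bar r$. Otherwise $2\Phi\bar\rho/\bar r>1$, since $\Phi\ge C$, and the first claim suffices. ∎

### B.1 The Uniform Bound (Proof of Thm. 1)

Let $u=n^{-1/(3m+1)}$, so that $\gamma_n=u^{m+1}\ge n^{-1/2}$ and $u^{1-m}/n=\gamma_n^2$.

In a long epoch, $nu^m\le n_0\le2nu^m$. By Lemma 1(b),
$$v_{\mathbf 1}\le\frac u{n_0}+\frac{16\ell}n\int_u^1q^{-m}dq\le\frac{u^{1-m}}n\big(1+16\ell\ln(1/u)\big)\le17\ell^2\gamma_n^2 .$$
Lemma 1(d) gives $B_0\le22\ell^{3/2}\gamma_n$, so $\rho\le45\ell^{3/2}\gamma_n$ at the end of the epoch. In a short epoch, $\rho\le\gamma_n$ from the start, and $\rho$ never increases. In both cases, at the end of epoch $n$,
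$$\bar\rho\le47\ell^{3/2}\gamma_n.\tag{4}$$

By Lemma 1(c), a long epoch has at most $64\ell nu^{m+1}+2\ell\le66\ell n\gamma_n$ forced pulls. A short epoch has at most $n_0\le2n\gamma_n$.

Epoch $n$ has at most $2n$ rounds, $\gamma_{n/2}\le2\gamma_n$, and $\Phi\ge\bar r$. By Lemma 3 and (4), its regret is at most a universal constant times
$$\frac{K\Phi^2}{\bar r}\,\ell^2\,n\gamma_n=\frac{K\Phi^2}{\bar r}\,\ell^2\,n^{\frac{2m}{3m+1}}.$$
The exponent is at least $1/2$, so summing over the powers of two $n\le2T$ costs only a universal factor. ∎

### B.2 The Square-Root Bound (Proof of Thm. 2)

We first find a weight function that is orthogonal and vanishes on low keys.

**Lemma 4.** *Under the hypotheses of Thm. 2, there are $q_0,\eta_0>0$ and a finite combination $h^*=\sum_b\theta^*_bb$ of functions in $\bigcup_n\mathcal B_n$ such that:*

*(i) $\mathbb Eh^*(\epsilon)=1$ and $\mathbb E\nabla h^*(\epsilon)=0$;*

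*(ii) if $\|\hat\alpha-\alpha\|_2\le\eta_0$ and $\theta_b^*\ne0$, then almost surely $e\in\operatorname{supp}b$ implies $Q(z)\ge q_0$.*

*Proof.* Define
$$\Sigma_a(r,y)=\sum_ja_j\sigma_j^{-2}\,g^{-1}\big(g(a_jr)+y_j\big).$$
The first component of an arm's key is $\Sigma_{\hat\alpha}(r,e)$. The function $\Sigma_\alpha$ is nondecreasing in $r$. It is strictly increasing in $\operatorname{sgn}(\alpha_j)y_j$ when $\alpha_j\ne0$, and does not depend on $y_j$ otherwise.

Let $r_0=\min\operatorname{supp}\nu$. The support of $\epsilon$ is a product set, and some coordinate with $\alpha_j\ne0$ takes at least two values. So the support contains points $y^-,y^+$ with $\Sigma_\alpha(r_0,y^-)<\Sigma_\alpha(r_0,y^+)$. Choose a rational $\lambda\in(0,1]$ and a number $s_0$ such that
$$\Sigma_\alpha(r_0,y^-)<s_0<\Sigma_\alpha\big(r_0,\ y^+-2\lambda\operatorname{sgn}\alpha\big).\tag{5}$$

Let $I_j=\{c:\operatorname{sgn}(\alpha_j)(c-y_j^+)>-\lambda\}$, which is an unbounded open interval containing $y_j^+$. Let $H_j(c)=\mathbb E\chi((\epsilon_j-c)/\lambda)$. This function is continuously differentiable, and $H_j(y_j^+)>0$.

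We claim that the vectors $(H_j(c),H_j'(c))$, for $c\in I_j\cap\mathbb Q$, span $\mathbb R^2$. Otherwise, by continuity, the vectors for all $c\in I_j$ lie on one line through the origin. Since $H_j(y_j^+)>0$, this means $H_j'=aH_j$ on $I_j$ for some constant $a$. Then $H_j$ is a nonzero exponential function on an unbounded interval. This is impossible, because $H_j(c)\le\mathbb P(|\epsilon_j|\ge|c|-\lambda)$ has Gaussian decay.

Hence some combination $h_j$ of two functions $\chi((\cdot-c)/\lambda)$, with $c\in I_j\cap\mathbb Q$, satisfies $\mathbb Eh_j(\epsilon_j)=1$ and $\mathbb Eh_j'(\epsilon_j)=0$. The product $h^*(y)=\prod_jh_j(y_j)$ has the required form, and it satisfies (i) by independence.

Let $V$ be the union of the supports of the functions $b$ that appear in $h^*$. It is compact, and its points satisfy $\operatorname{sgn}(\alpha_j)(y_j-y_j^+)\ge-2\lambda$ for all $j$. By monotonicity and (5), $\Sigma_\alpha>s_0$ on $[r_0,C]\times V$. By compactness, the same holds for $\Sigma_{\hat\alpha}$ when $\hat\alpha$ is close to $\alpha$.

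By (5) and continuity, there is also a fixed neighborhood of $(r_0,y^-)$ such that, for $\hat\alpha$ close to $\alpha$, every arm with $(r,\epsilon)$ in that neighborhood has $\Sigma_{\hat\alpha}(r,e)<s_0$. The neighborhood has some probability $q_0>0$, which proves (ii). ∎

We now prove the theorem. For $m=1$ it follows from Thm. 1, so let $m\ge2$. The constants $\kappa_i$ below do not depend on $T$ or $\delta$. Consider an epoch $n\ge n_1=\kappa_1\ell^{14}$, where $\kappa_1$ is large.

By (2), (4) and $\gamma_n\le n^{-1/3}$, the values $\hat\alpha$ and $D$ used in this epoch satisfy
$$\|\hat\alpha-\alpha\|_2+D\le\kappa_2\ell^{3/2}n^{-1/3}.$$
Put $\beta^*=21\ell/\sqrt{nq_0^m}$. For $\kappa_1$ large enough, $\mathcal B_n$ contains every function that appears in $h^*$, and
$$\|\hat\alpha-\alpha\|_2\le\eta_0,\qquad D\le1,\qquad D^2\le\beta^*,\qquad\|\theta^*\|_1(\beta^*+D)\le\tfrac12 .$$

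For $\theta_b^*\ne0$, Lemmas 4(ii) and 1(b) give $v_b\le16\ell/(nq_0^m)$. Since $n_0\ge\sqrt n$, Lemma 1(d) gives $\beta_b\le\beta^*$. Using Lemma 4(i) and $\|e-\epsilon\|_1\le D$, we obtain
$$|\widehat{\mathbb E}[h^*(e)]-1|\le\|\theta^*\|_1(\beta^*+D)\le\tfrac12,\qquad\|\widehat{\mathbb E}[\nabla h^*(e)]\|_\infty\le\|\theta^*\|_1(\beta^*+D).$$
Thus $\theta^*/\widehat{\mathbb E}[h^*(e)]$ is feasible in (1), and
$$B_1\le2\|\theta^*\|_1\big[2(\beta^*+D^2)+D(\beta^*+D)\big]\le12\|\theta^*\|_1\beta^*.$$

It follows that $\bar\rho\le\kappa_3\ell/\sqrt n$ at the end of the epoch, with $\kappa_3$ independent of $\kappa_1$. Since $m\ge2$, we have $\gamma_{2n}\ge(2n)^{-3/7}$. This exceeds $\kappa_3\ell/\sqrt n$ for all $n\ge n_1$ if $\kappa_1$ is large, so the next epoch is short.

Every epoch $n\ge2n_1$ therefore has at most $\lceil\sqrt n\rceil$ forced pulls. By Lemma 3, its regret is at most $\kappa_4\ell^{3/2}\sqrt n$. The earlier epochs contain $O(n_1)$ rounds and contribute at most $\kappa_5\ell^{15}$. Summing over epochs completes the proof. ∎

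## C LOWER BOUNDS

Symbols not defined in Sects. 2, 4.1 or 5 are local to this appendix. Both proofs use the following lemma.

**Lemma 5.** *Consider two instances with the same known parameters, and let $\mathbb P_1,\mathbb P_2$ be the laws of the learner's observations and random choices over $T$ rounds. Suppose that two evaluation vectors $x,x'$ each have probability at least $p_*$ in both instances. Suppose the oracle's score of $x$ exceeds that of $x'$ by at least $\Delta$ in one instance, and falls short of it by at least $\Delta$ in the other. If $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le1/2$, then*
$$\mathbb E_1R_T+\mathbb E_2R_T\ge T\Delta\,p_*^{K+m}/2 .$$

*Proof.* In round $t$, with probability at least $p_*^{K+m}$ and independently of the past, arm 1 shows $x$ and all other arms show $x'$. Let $F_t$ be the event that the learner would pull arm 1 if shown this configuration. It depends only on the past and on the learner's randomness.

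In this configuration, the regret is at least $\Delta$ on $F_t$ in one instance, and on $F_t^c$ in the other. By Pinsker's inequality the two laws are within total variation $1/2$, so these two probabilities add up to at least $1/2$. Sum over $t$. ∎

### C.1 A Fixed Instance (Proof of Thm. 3)

For $a\in[1/2,1]$, take $r\equiv1$ and $\alpha=(a,1)$. Let $\phi_1=2$ with probability $a/2$, and $\phi_1=0$ otherwise. Let $\phi_2$ have a fixed law on $[0,2]$ that is symmetric about 1 and has an atom at every rational point. The errors are centered and lie in intervals of length 2, so they are 1-sub-Gaussian. The oracle's score is $(a\phi_1+\phi_2)/(1+a^2)$.

The law of the observations is continuous in $a$ in total variation. On each trajectory, $R_T$ is bounded and continuous in $a$. So $\mathbb E_aR_T$ is continuous in $a$, and the sets
$$U_M=\{a:\mathbb E_aR_T\le Mf(T)\text{ for all }T\},\qquad M=1,2,\dots,$$
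are closed. If the theorem fails, they cover $[1/2,1]$. By Baire's theorem, some $U_M$ contains an open interval. Let $a_0$ be a rational point of that interval.

Let $a_\pm=a_0\pm c/\sqrt T$, with $c^2=1/(12(K+m))$. Both points lie in $U_M$ for large $T$. Only the Bernoulli evaluations $\phi_1$ carry information, so the divergence between the two instances is at most $\frac{16}3(K+m)c^2\le1/2$.

Apply Lemma 5 with $x=(2,0)$, $x'=(0,2a_0)$ and $\Delta=c/\sqrt T$. The probability $p_*$ can be taken independent of $T$. We get $2Mf(T)\ge c\,p_*^{K+m}\sqrt T/2$ for all large $T$, a contradiction. ∎

### C.2 The Worst Case (Proof of Thm. 4)

Fix an integer $k\ge3$ with $k>6(2K+2m+3)/\eta$, and set
$$d=k^2+3k,\qquad I=6m+2,\qquad\lambda=1-1/I,\qquad s=1/(10I).$$
Implied constants depend only on $K$, $m$ and $k$. Fix a smooth even function $f:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

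**The link.** Choose a smooth $g_0$ with $g_0(x)=x$ for $x\le1$ and $g_0'(x)=1/x$ on $[2,10]$, such that $1/11\le g_0'\le1$ and $|g_0''|\le1$ everywhere. Let $y_*=g_0(9)$ and $\varphi(t)=t-t^2/2$.

We use the scales $\zeta=I^{-I}4^{-j}$ for $j\ge j_0$, where $j_0$ is a large constant. At scale $\zeta$, choose $v\in\zeta^3\mathbb Z$ with $|v+\ln\lambda|\le\zeta^3$. Define the *levels*
$$\mathcal R_0=\{9\},\qquad\mathcal R_i=\{9\lambda^i(1+n\zeta):\ n\in\mathbb Z,\ kd\le n<2kd\}\quad(1\le i\le I),$$
and let $\mathcal R\subset(2,9]$ be their union. Define $G$ on $\mathcal R$ by $G(9)=y_*$ and
$$G\big(9\lambda^i(1+n\zeta)\big)=y_*-iv+\varphi(n\zeta)+(n\bmod k)\zeta^3 .$$
Since $1/\zeta$ is an even multiple of $I^I$, we have $\mathcal R\subset\zeta^2\mathbb Z$ and $G(\mathcal R)\subset y_*+\zeta^3\mathbb Z$. Taylor's formula for the logarithm gives $G(r)-g_0(r)=O(\zeta^3)$. Summing over all scales, set
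$$g(x)=g_0(x)+\sum_\zeta\ \sum_{r\in\mathcal R\setminus\{9\}}\big(G(r)-g_0(r)\big)\,f\Big(\frac{x-r}\zeta\Big).$$

The bumps have disjoint supports. Indeed, the points of one level are more than $2\zeta$ apart, and their bumps lie between $9\lambda^i(1+(kd-1)\zeta)$ and $9\lambda^i(1+2kd\zeta)$. For large $j_0$, these intervals are disjoint for different $(i,\zeta)$ and lie in a fixed compact subset of $(2,9)$.

The terms at scale $\zeta$ have $C^2$ norm $O(\zeta)$. So for large $j_0$, the function $g$ is $C^2$, with $1/12\le g'\le2$ and $|g''|\le2$. It does not depend on $T$. Since $f$ is flat near zero, at every scale
$$g(ar)=G(r)+\ln a\qquad\text{for }r\in\mathcal R,\ |a-1|\le\zeta/18.\tag{6}$$

**The noise.** Given a large $T$, fix the scale with $T^{-2/k^2}/4<\zeta\le T^{-2/k^2}$, and put
$$u=T^{-1/(3m+1)},\qquad\omega=\zeta^{3k},\qquad\vartheta=\omega u^m,\qquad p_1=u\omega,\qquad p_2=(1+\vartheta)p_1,$$
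$$\bar a=\tfrac12\big(e^{-vp_1}+e^{-vp_2}\big),\qquad\alpha_2=\sqrt{9\bar a(e^\omega-1)}.$$
Then $\omega\asymp T^{-6/k}$, $\alpha_2\asymp\sqrt\omega$ and $10s\le v\le1/4$.

Let $Z_1$ and $Z_2$ be independent, supported on $\omega\mathbb Z$ and $\alpha_2\zeta^2\mathbb Z$ respectively, each with mass function proportional to $f(\cdot/s)$. Let $P_{y,r}$ be the law of $(y+Z_1,\ \alpha_2r+Z_2)$. The next lemma shows that a downward jump in the first evaluation can be imitated by a signed mixture of rewards from the next level.

**Lemma 6.** *For $i<I$ and $r\in\mathcal R_i$, there is a signed measure $A_r$ on $\mathcal R_{i+1}$, of total mass 1 and with $\|A_r\|_1=O(\zeta^3/\omega)$, such that*
$$\Big\|\sum_{r'}A_r(r')P_{G(r'),r'}-P_{G(r)-v,\,r}\Big\|_1=O(T^{-2}).$$

*Proof.* All these laws live on the lattice $(y_*+\omega\mathbb Z)\times\alpha_2\zeta^2\mathbb Z$. At a lattice point $x$, each has the form $P_{y,\varrho}(x)=\Psi(y,\varrho)/W$, where
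$$\Psi(y,\varrho)=f\Big(\frac{x_1-y}s\Big)f\Big(\frac{x_2-\alpha_2\varrho}s\Big),$$
and the normalizer $W\asymp(\omega\alpha_2\zeta^2)^{-1}$ is common to all of them. Only $O(W)$ lattice points carry mass. It is therefore enough to approximate $\Psi(G(r)-v,r)$ within $O(T^{-2})$, uniformly in $x$, using weights that do not depend on $x$.

For $b=0,\dots,k-1$, consider the curve
$$\Gamma_b(t)=\big(y_*-(i+1)v+\varphi(t)+b\zeta^3,\ \ 9\lambda^{i+1}(1+t)\big).$$
It passes through $d$ of the points $(G(r'),r')$ with $r'\in\mathcal R_{i+1}$, namely at $t=n\zeta$ with $n\equiv b\pmod k$.

Let $y=G(r)-v=y_*-(i+1)v+O(\zeta)$. Since $\varphi(0)=0$ and $\varphi'(0)=1$, there is $t_b=O(\zeta)$ such that $\Gamma_b(t_b)=(y,\varrho_b)$ for some $\varrho_b$. For $b\ne b'$ we have $|t_b-t_{b'}|\ge\zeta^3/2$, and hence $|\varrho_b-\varrho_{b'}|\ge\zeta^3$.

We apply Lagrange interpolation twice. First, interpolate $\varrho\mapsto\Psi(y,\varrho)$ at the $k$ nodes $\varrho_b$ and evaluate at $r$. The weights are $O(\zeta^{-3(k-1)})=O(\zeta^3/\omega)$. The $k$-th derivative of this function is $O(\alpha_2^k)$, so the error is $O(\alpha_2^k)=O(T^{-3})$.

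Second, for each $b$, interpolate $t\mapsto\Psi(\Gamma_b(t))$ at its $d$ nodes $n\zeta$ and evaluate at $t_b$. These weights are $O(1)$, and the error is $O(\zeta^d)$.

Let $A_r$ consist of the products of the two sets of weights. It has total mass 1, because interpolation reproduces constants. The total error is $O(T^{-3}+\zeta^{d-3k})=O(T^{-2})$. ∎

**The two instances.** Let $\nu_0$ be the probability measure that gives $\mathcal R_i$ a mass proportional to $u^i$, spread uniformly over its points. Put $A_r=\delta_r$ for $r\in\mathcal R_I$, and define
$$A=\sum_r\nu_0(r)A_r,\qquad\nu_p=(1-p)\nu_0+pA .$$
Lemma 6 gives $|A(r)|\le O(\zeta^3/(u\omega))\,\nu_0(r)$ for every $r$, that is, $p_1|A|\le O(\zeta^3)\nu_0$. So for large $T$, both $\nu_{p_1}$ and $\nu_{p_2}$ are probability measures bounded below by $\nu_0/2$. Their pointwise ratio is $1+O(\vartheta)$.

The two instances correspond to $(p,\pi)=(p_1,p_2)$ and $(p,\pi)=(p_2,p_1)$. In each, we take
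$$\nu=\nu_p,\qquad\alpha=(e^{-v\pi},\alpha_2),\qquad\epsilon_1=Z_1-v(Y-\pi),\qquad\epsilon_2=Z_2,$$
where $Y$ is an independent Bernoulli variable with mean $\pi$. The errors are independent, centered and bounded by 1. For large $T$, all the conditions in the theorem hold. By (6),
$$\phi=\big(G(r)-vY+Z_1,\ \ \alpha_2r+Z_2\big).\tag{7}$$

**Information in the evaluations.** Let $\Pi=\sum_r\nu_0(r)P_{G(r),r}$, and let $\mathcal S$ denote translation by $(-v,0)$. Lemma 6 and $\nu_0(\mathcal R_I)\le u^I=T^{-2}$ give
$$\Big\|\sum_rA(r)P_{G(r),r}-\mathcal S\Pi\Big\|_1=O(T^{-2}).$$
The law of $\phi$ is therefore within $O(T^{-2})$ of $(1-\pi+\pi\mathcal S)(1-p+p\mathcal S)\Pi$. This expression is symmetric in $p$ and $\pi$. So the laws of $\phi$ in the two instances are within $O(T^{-2})$ in total variation.

The likelihood ratio of $(r,Y)$ between the instances is $1+O(\vartheta)$. By (7), the law of $\phi$ given $(r,Y)$ is the same in both. Hence the likelihood ratios of $\phi$, and of $r$ given $\phi$, are also $1+O(\vartheta)$. Bounding KL by $\chi^2$, the divergence is $O(T^{-2})$ for one evaluation vector, and $O(\vartheta^2)$ for one reward given its evaluations.

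**Information in the rewards.** Call an arm *high* if $r=9$ and $Y=0$, and *low* otherwise. An arm is low with probability $O(u)$. High arms have $\phi_1\ge y_*-s$, while low arms have $\phi_1\le y_*-8s$ for large $T$. So the evaluations reveal whether an arm is high, and pulling a high arm gives no further information.

Let $M$ be the number of low arms pulled. The chain rule for KL gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le O(T^{-1})+O(\vartheta^2)\,\mathbb E_1M.\tag{8}$$

Since $|\phi_2|\le1$, the oracle's score is $(\alpha_1g^{-1}(\phi_1)+\alpha_2\phi_2)/\|\alpha\|_2^2$. As $\alpha\to(1,0)$ and $g'\le2$, every high arm scores at least $s$ more than every low arm when $T$ is large.

If a round has at most $m$ low arms, then it has at least $K$ high arms, so each low arm pulled costs at least $s$. A round has more than $m$ low arms with probability $O(u^{m+1})$. Therefore
$$\mathbb E_1M\le\mathbb E_1R_T/s+O(Tu^{m+1}),\qquad\text{where }\ Tu^{m+1}=u^{-2m}=T^{\frac{2m}{3m+1}}.$$
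If $\mathbb E_1R_T\ge u^{-2m}$, the theorem holds. Otherwise the right side of (8) is $O(T^{-1}+\omega^2)$, which is at most $1/2$ for large $T$.

**The cost of not knowing the instance.** Let $x=(y_*+\omega,\ 9\alpha_2)$ and $x'=(y_*,\ 10\alpha_2)$. In both instances each has probability of order $\omega\alpha_2\zeta^2$, which is $\Omega(\omega^2)$.

By (6), $g^{-1}(y_*+\omega)=9e^\omega$. So the score of $x$ minus the score of $x'$ is
$$\frac{9\alpha_1(e^\omega-1)-\alpha_2^2}{\|\alpha\|_2^2}=\frac{9(e^\omega-1)(\alpha_1-\bar a)}{\|\alpha\|_2^2}.$$
This has opposite signs in the two instances, and its magnitude is of order $\omega\vartheta p_1=\omega^3u^{m+1}$. Lemma 5 now gives
$$\mathbb E_1R_T+\mathbb E_2R_T=\Omega\big(Tu^{m+1}\omega^{2K+2m+3}\big)=\Omega\Big(T^{\frac{2m}{3m+1}-\frac{6(2K+2m+3)}k}\Big).$$
By the choice of $k$, this exceeds $2T^{2m/(3m+1)-\eta}$ for large $T$. ∎
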